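\documentclass[twocolumn,pre,aps,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\sgn{{\rm sgn}}
\def\erf{{\rm erf}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\begin{document}

\title{Exponential lifetimes of macroscopic states in noiseless random neural networks with wide hidden layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random recurrent network can be microscopically unstable while its mean activity rests at a stable fixed point. We ask whether this stability lasts when the connections are frozen and there is no noise. We consider $N$ binary neurons whose Gaussian inputs are relayed by hidden neurons that map distinct states to nearly orthogonal patterns. For this purpose $O(\log N)$ random layers of very large polynomial width suffice, and the macroscopic equation is that of the usual single-layer network. In an open strip of the bistable region along its boundary, we prove that the network leaves one stable state for the basin of the other. The escape time is exponentially large in $N$ and asymptotically exponentially distributed, with the same rate as when the connections are redrawn at every step. Flipping one neuron in the initial state yields an asymptotically independent escape time. The same law governs small macroscopic excursions from any linearly stable fixed point. The proof does not cover the single-layer network. For that network, with zero mean connection and threshold, we show only that an exponentially long orbit would force macroscopic excursions.
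\end{abstract}

\maketitle

\section{Introduction}

A noiseless network of binary neurons with frozen random connections is a map of a finite set into itself. Its mean activity follows a one-dimensional equation~\cite{Amari71}, although a single flipped neuron may spread through the population. Yamanaka, Amari, and Shinomoto~\cite{YAS} determined where this microscopic instability coexists with macroscopic stability, compared it to the molecular chaos of a gas, and observed periods growing exponentially with the number of neurons $N$. The comparison raises a further question. Molecular chaos sustains the thermodynamic laws, but it also produces the rare fluctuations that end a metastable state. Does microscopic instability do the same in a deterministic network? The related question of whether the macroscopic equation holds uniformly in time goes back to Refs.~\cite{Rozonoer69,AYK77}.

If the connections are redrawn at every step, as in the annealed approximation~\cite{DP86}, the network is a Markov chain and escape is a classical problem~\cite{Kramers40}. For frozen connections, simulations of rate networks show exponentially long lifetimes~\cite{Stern14} and jumps between coexisting chaotic states~\cite{MO18}. The theory of the exponential periods rests on the annealed approximation~\cite{BP97}, and the rigorous mean-field limits of Refs.~\cite{BG95,MS02} concern bounded time intervals. We know of no proof of a thermal escape law for a noiseless frozen network. The obstacle is that an exponentially long orbit reuses polynomially many connections, so that its past almost always determines its next step.

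Here, we prove such a law for networks with a wide hidden stage that separates patterns. We reveal the connections one level of precision at a time and show that the digits not yet revealed act as a heat bath, over a time that grows geometrically with the level. The recursion is inspired by Nisan's pseudorandom generator~\cite{Nisan92}. The error made at each level is controlled by the Gaussian comparison of smoothed maxima used in Refs.~\cite{Chatterjee05,CCK15}.

\section{Random neural network}

Let $\Omega=\{-1,1\}^N$. The neurons are updated synchronously by
\begin{equation}
s_i(t+1)=\sgn\big(b_i(s(t))+w_i\cdot\phi(s(t))\big).
\label{evolution}
\end{equation}
The $w_i\in\mathbb R^M$ are independent standard Gaussian vectors, drawn once and then frozen. The input $b$ is deterministic, with $|b_i(s)|\le\beta$ for a fixed $\beta$. Our main example is
\begin{equation}
b_i(s)=\bar w\,m(s)+h,\qquad m(s)=\frac1N\sum_i s_i .
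\label{meanfield}
\end{equation}
The unit vector $\phi(s)$ is the response of the hidden neurons to the state $s$. It is independent of the $w_i$, and we assume that
\begin{equation}
|\phi(s)\cdot\phi(s')|\le\varepsilon\equiv N^{-250}\qquad (s\ne s').
\label{code}
\end{equation}
The single-layer network of Ref.~\cite{YAS} has $\phi(s)=s/\sqrt N$, which does not satisfy Eq.~(\ref{code}).

Ordinary McCulloch--Pitts neurons can produce such a response. Feed the vector $(s,1)$ through successive layers of $M=N^{503}$ sign neurons with independent Gaussian weights, and let $\phi$ be the normalized last layer. A layer maps an overlap $q$ to an average of $M$ independent signs with mean $\psi(q)=(2/\pi)\sin^{-1}q$~\cite{Amari74}. By Hoeffding's inequality, with probability tending to one, the error is at most $\varepsilon/4$ for all pairs of states in $O(\log N)$ layers. Convexity gives $1-\psi(q)\ge\frac43(1-q)$ on $[\frac12,1]$ and $\psi(q)\le\frac23q$ on $[0,\frac12]$. Since initially $|q|\le1-2/(N+1)$, Eq.~(\ref{code}) holds after $O(\log N)$ layers. The network thus has polynomially many connections.

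\section{Macroscopic dynamics}

\subsection{Annealed dynamics}

Let $\Phi$ be the standard normal distribution function. Redrawing the $w_i$ at every step gives the annealed chain
\begin{equation}
P(s,s')=\prod_i\Phi\big(s_i'b_i(s)\big)\le e^{-HN},
\label{annealed}
\end{equation}
where $H\equiv-\log\Phi(\beta)\in(0,\log2]$. For the input (\ref{meanfield}), with $\beta=|\bar w|+|h|$, the next activity is an average of $N$ independent signs with mean
\begin{equation}
f(m)=\erf\big((\bar wm+h)/\sqrt2\big).
\end{equation}
This is the macroscopic map of Refs.~\cite{Amari71,YAS}.

For a nonempty proper subset $A\subset\Omega$, let $\tau$ be the first time at which the state lies in $A$. Let $1-\lambda$ be the Perron eigenvalue of $P$ restricted to $\Omega\setminus A$. We call $\lambda$ the annealed escape rate.

\subsection{Lifetime of a macroscopically stable state}

Let $I(m',m)$ be the relative entropy of a sign with mean $m'$ with respect to a sign with mean $m$.

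\begin{theorem}\label{main}
Assume Eqs.~(\ref{meanfield}) and (\ref{code}), with $\bar w$ and $h$ fixed. Consider either of two cases.

(a) Switching: $f$ has three fixed points $m_-<m_u<m_*$, with $I(m_u,m_*)<H/13$, and $A=\{m\le a\}$ for some $a\in(m_-,m_u)$.

(b) Excursion: $m_*$ is a fixed point with $|f'(m_*)|<1$, and $A=\{|m-m_*|\ge d\}$ for a sufficiently small fixed $d>0$.

Then $e^{-HN/13}\le\lambda\le e^{-cN}$ for some $c>0$ and all large $N$. Start the frozen network (\ref{evolution}) from two distinct states, chosen independently of the $w_i$, whose activities tend to $m_*$. Their escape times satisfy
\begin{equation}
\PP(\lambda\tau>u,\ \lambda\tau'>u')\to e^{-u-u'}\qquad(u,u'\ge0).
\label{law}
\end{equation}
With probability tending to one, neither orbit repeats a state before it escapes.
\end{theorem}

The condition in (a) holds near any point of the boundary of the bistable region at which $m_u$ and $m_*$ merge. For example, it holds for $h=0$ and $\bar w$ slightly above $\sqrt{\pi/2}$.

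The two initial states may differ in a single neuron. Microscopic instability therefore decides when the macroscopic event takes place. Equation~(\ref{law}) also describes a single network. Among the initial states with a given activity tending to $m_*$, the fraction with $\lambda\tau>u$ has mean tending to $e^{-u}$ and second moment tending to $e^{-2u}$. Hence this fraction converges to $e^{-u}$ in probability.

Theorem~\ref{main} follows from a statement about general inputs.

\begin{theorem}\label{general}
Assume Eq.~(\ref{code}) and $|b_i|\le\beta$. Suppose that the annealed chain has the following properties.

(H1) $e^{-HN/13}\le\lambda\le e^{-cN}$ for some $c>0$.

(H2) For all $x\notin A$ and $t\ge N^7$,
\[
|P^x(\tau=t+1)-\lambda P^x(\tau>t)|\le e^{-N^2}.
\]

(H3) $P^x(\tau\le N^{32})\to0$ for each of two given distinct initial states $x$.

Then the frozen network started from these two states satisfies Eq.~(\ref{law}). With probability tending to one, neither orbit repeats a state before it escapes.
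\end{theorem}

\subsection{Verification of the hypotheses}

We check (H1)--(H3) in the setting of Theorem~\ref{main}. In case (a), $f$ is increasing and has a single inflection point, so $f'(m_u)>1>f'(m_*)$. In both cases a small interval around $m_*$ is mapped into its interior. By Hoeffding's inequality the chain leaves this interval in one step with probability at most $e^{-cN}$. This gives $\lambda\le e^{-cN}$ and (H3).

Put $v=N^{-1/2}\log\log N$ and $t_1=\lceil\log^2N\rceil$, and let $m^\circ$ be a possible activity nearest to $m_*$. A step lands within $v$ of $f(m)$ with probability $1-o(1/t_1)$. It takes any prescribed possible value within $O(v)$ of $f(m)$ with probability $N^{-1/2-o(1)}$. In case (a), prescribe the first step so that the activity is a large multiple of $v$ away from $m_u$. In both cases, errors of size $v$ then cannot prevent the chain from entering $A$, or an $O(v)$ neighborhood of $m_*$, within $t_1$ steps. Prescribe also the last step. From any state, with probability at least $N^{-2}$, the chain thus either enters $A$ by time $2t_1$ or has activity $m^\circ$ at that time.

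Let $\nu$ be the normalized left Perron vector, and restart the chain from $\nu$ whenever it enters $A$. The restarted chain has stationary law $\nu$. Started from $\nu$, it restarts within $2t_1$ steps with probability at most $2t_1\lambda$, so $\nu(m=m^\circ)\ge N^{-2}/2$. Hence from any state it has activity $m^\circ$ at time $2t_1$ with probability at least $N^{-4}/2$. Its next step depends only on the activity. By Doeblin's argument, its law is within $e^{-N^2}$ of $\nu$ for $t\ge N^7$. The probability of a restart at step $t+1$ is therefore within $e^{-N^2}$ of $\lambda$. This probability equals $P^x(\tau=t+1)+\lambda P^x(\tau\le t)$, which proves (H2).

Finally, in case (a), one step leads from $m^\circ$ to a fixed activity $m'$ slightly below $m_u$ with probability $e^{-N(I(m',m_*)+o(1))}$. From there the chain enters $A$ in $O(1)$ steps with probability $1-o(1)$. Started from $\nu$, it enters $A$ in $O(1)$ steps with probability $O(\lambda)$. Thus $\lambda\ge e^{-N(I(m_u,m_*)+o(1))}$. In case (b) the same argument applies with $m_*+d$ in place of $m_u$. This completes (H1).

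\section{Microscopic dynamics}

We now begin the proof of Theorem~\ref{general}. Throughout, $N$ is large, $c$ denotes positive constants, and all estimates are uniform in the level $j$. We set
\begin{align*}
R&=8N^{14}, & \sigma_j&=R^{-j}, & \eta_j&=N^{-7}\sigma_j,\\
K&=N^{26}, & T_j&=N^{32}R^j, & L_j&=N^3-3Nj,\\
Q&=N^{100}, & \Lambda&=N^2, & \kappa&=\Phi'(\beta+1),
\end{align*}
and
\[
\rho_j=N^{70}R^{10j}e^{-HN},\quad \delta_j=3(j+1)N^{-2}+4\lambda T_j .
\]
Let $J$ be the largest integer with $\lambda T_J\le1/N$. By (H1), $J\le N$, and for $j\le J$,
\begin{equation}
e^{-N}\le\rho_j\le N^{70}\lambda^3,\qquad \delta_j\le 8/N .
\label{small}
\end{equation}

\subsection{Levels of precision}

An \emph{entry} is a pair $a=(x,i)$ consisting of a state and a neuron. A \emph{table} $Z$ assigns a real input to each entry and defines the map $F_Z(x)_i=\sgn Z(x,i)$. The network is the table $V(x,i)=b_i(x)+w_i\cdot\phi(x)$.

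Write the weight matrix as a sum of independent Gaussian matrices with variances $\sigma_j^2-\sigma_{j+1}^2$, $j\ge0$. Let $z_j$ be the table obtained from the first $j$ terms. Then $z_0=b$ and
\begin{equation}
z_{j+1}=z_j+\sqrt{\sigma_j^2-\sigma_{j+1}^2}\;g,\qquad V=z_j+\sigma_j\tilde g .
\label{levels}
\end{equation}
Each of $g$ and $\tilde g$ is a centered Gaussian array independent of $z_j$, with unit variances and correlations at most $\varepsilon$ in absolute value.

For a table $z$, let $\PP_{z,j}$ be the law of $Z=z+\sigma_j\xi$, where the $\xi(a)$ are independent standard Gaussians. Drawing $\xi$ afresh at each step gives a Markov chain, which we call the \emph{thermal chain}. Under $\PP_{z,j}$, an orbit moves as the thermal chain as long as it meets only entries that have not been read before.

We stop every path $x_0,x_1,\ldots$ at the first time $\zeta$ at which it lies in $A$ or repeats a state. In the first case it \emph{exits}, and in the second it \emph{closes}. The entries on a path are those of its states before time $\zeta$. The \emph{windows} of a path are the time intervals $[lT_j,(l+1)T_j)$.

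A \emph{$j$-site} is an entry with $|Z(a)|\le\eta_j$. The \emph{branch} of $(x,i)$ is the orbit of the state obtained by flipping neuron $i$ in $F_Z(x)$, stopped also if it arrives at $x$. The entry is \emph{$j$-separating} if the first $T_j$ states of its branch are disjoint from the first $T_j$ states of the orbit of $F_Z(x)$. This property depends only on the signs in $Z$.

A table is \emph{$j$-regular at $x$} if the first window of the orbit of $x$ contains
\begin{itemize}
\item at most $K(1+jN^{-2})$ $j$-sites;
\item at most $2KR$ entries with $|Z(a)|\le10\Lambda\sigma_j$;
\item if $\zeta>2T_j$, at least $\kappa K(1-jN^{-2})$ $j$-sites that are $j$-separating.
\end{itemize}
We call $z$ \emph{good at level $j$} if the following hold under $\PP_{z,j}$, for the orbit of every $x$ and for every $y$.

(G1) The table is $j$-regular at $x$ with probability at least $1-e^{-L_j}$.

(G2) The probability of visiting $y$ at a time in $[T_j,2T_j]$ is at most $\rho_j$. So is the probability of closing in this interval.

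(G3) The probability of exiting at a time in $(T_j,2T_j]$ is within $\delta_j\lambda T_j$ of $\lambda T_j\,\PP_{z,j}(\zeta>T_j)$.

\begin{proposition}\label{induction}
The table $z_0$ is good at level $0$. If $j<J$ and $z_j$ is good at level $j$, then $z_{j+1}$ is good at level $j+1$ with conditional probability at least $1-2N^{-3}$.
\end{proposition}

We prove the first assertion here and the second in Sec.~\ref{step}. At level $0$ the thermal chain is the annealed chain. Equation~(\ref{annealed}) gives (G2), and shows that closing by time $2T_0$ has probability at most $\rho_0$. Summing (H2) over $T_0\le t<2T_0$ then gives (G3).

Each new entry is a $0$-site with conditional probability between $2\kappa\eta_0$ and $0.8\eta_0$, and $NT_0\eta_0=K$. Except with probability $e^{-cK}$, the first window therefore has at most $K$ sites, and at least $3\kappa K/2$ sites if $\zeta>2T_0$. It has only $NT_0\le2KR$ entries in all.

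It remains to count the sites that fail to separate. Expose the orbit for $2T_0$ steps, and then the first $T_0$ states of each branch, stopping a branch when it meets an exposed state. Call a step a coincidence if it lands within Hamming distance 2 of an exposed state. There are at most $N^{59}$ steps. By Eq.~(\ref{annealed}), there are at most $N^3$ coincidences, except with probability $e^{-cN^4}$. The branch of $(x_t,i)$ can meet an exposed state in only two ways. Either one of its own steps is a coincidence, or its first state is already exposed. In the latter case $x_{t+1}$ is within distance 2 of a state produced by a coincidence. Hence at most $2N^6$ sites fail to separate, and (G1) follows.

\subsection{Returns to earlier states}

Fix $z$ that is good at level $j\le J$. Call an entry \emph{near} if $|z(a)|\le3\Lambda\sigma_j$. Call $Z$ \emph{tame} if $|Z-z|\le\Lambda\sigma_j$ everywhere, which fails with probability at most $e^{-N^4/3}$. Call it \emph{orderly} if it is tame and $j$-regular at every state. In a tame table every $j$-site is near, and every entry that is not near has the sign of $z$.

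A \emph{track} is a sequence of distinct states $y_0,\ldots,y_p$, with $p\le R^2T_j$, such that each $y_q$ with $q<p$ lies outside $A$, has no near entry, and satisfies $y_{q+1}=\sgn z(y_q,\cdot)$. In an orderly table, an orbit of at most $2R^2T_j$ steps has at most $4KR^3$ near entries. It is therefore a union of at most $N^{69}$ tracks. In this way an exponentially long path can be treated as a polynomially small target.

\begin{lemma}\label{return}
Let $B$ be a union of at most $Q$ tracks. From any state, the probability that the thermal chain visits $B$ or closes at a time in $[T_j,R^2T_j]$ is at most $\rho'\equiv N^{130}\rho_j$.
\end{lemma}

\begin{proof}
Restart the chain at multiples of $T_j$ and apply (G2). A given state is then visited at a time in $[T_j,3R^2T_j]$ with probability at most $3R^2\rho_j$. Except with probability $e^{-N^4}$, a chain that enters a track follows it to its last state unless it closes on the way. The last states of the tracks of $B$ contribute at most $3R^2Q\rho_j$.

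It remains to bound the probability of closing in window $l$, for $1\le l\le2R^2$. Restart the chain at time $(l-1)T_j$. One possibility is that the restarted path closes, which has probability at most $\rho_j$. Otherwise it meets the earlier path for the first time, after at least $T_j$ steps. Except with probability $2^{N+1}e^{-L_j}$, the earlier path is a union of $N^{69}$ tracks. The restarted path then reaches the last state of one of them without closing, which has probability at most $3R^2N^{69}\rho_j$. Summing over $l$ proves the lemma.
\end{proof}

By Eq.~(\ref{small}), $\rho'$ is exponentially small.

\subsection{Spreading of a single flip}

The next lemma says that most flips which have not healed within $T_j$ steps do not heal within $T_{j+1}$ steps, and that few of them lead to any one state.

\begin{lemma}\label{spread}
Let $j<J$. Outside an event of probability $e^{-N^3}$, an orderly table has the following property. Let $O=(x_0,\ldots,x_n)$ be any orbit with $\zeta>n$, where $n\le2T_{j+1}$ is a multiple of $T_j$. Follow the branch of each $j$-separating $j$-site $(x_t,i)$ on $O$ for at most $T_{j+1}$ states, stopping if it meets $O$.

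(i) For each $y\notin O$, the sites whose branch visits $y$ occupy at most $3N^3$ windows.

(ii) The sites whose branch stops at some $x_u$ with $u>t$ occupy at most $N^7$ windows.
\end{lemma}

\begin{proof}
Put $r=N^3$. We first exclude a \emph{funnel}. This consists of a state $y$ and $r$ sites on $O$, at times $t_1<\cdots<t_r$, in windows that have positive indices and differ pairwise by at least 2. From each site the branch reaches $y$ within $2T_{j+1}$ steps without meeting $x_0,\ldots,x_{t_r}$.

Specify $x_0$, $y$, the windows, and the rank of each site in its window. There are at most $4^N(6KR)^r$ choices. Explore $O$ in time order, and at each chosen site follow the branch until it reaches $y$ or an earlier branch. Consider the path that starts at the beginning of the window preceding the $k$th site, follows $O$ to that site, and continues along its branch. It reads only new entries, and after at least $T_j$ steps it hits a previously determined union of at most $Q$ tracks.

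Negating the input at the chosen site turns this path into an orbit. Since the site is near, the negation changes the density of the table by a factor at most $\exp(6\Lambda\eta_j/\sigma_j)\le2$. By Lemma~\ref{return}, each stage has conditional probability at most $2\rho'$. Hence funnels have total probability at most $4^N(12KR\rho')^r\le e^{-2N^3}$.

The absence of funnels gives (i). It also shows that the sites in (ii) whose landing time $u$ lies in one given window occupy at most $3r$ windows. Indeed, the branches from earlier windows all continue along $O$ to the last state of the given window.

It is now enough to show that the landing times occupy fewer than $4r$ windows. Otherwise we can choose $2r$ branches whose landing windows differ pairwise by at least 2. They are disjoint from each other and from $O$ before they land. We may thus bound the probability by generating $O$ and these branches as independent thermal chains.

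Suppose first that $r$ of the branches take at least $T_j$ steps to land. Generate $O$ first. Lemma~\ref{return} bounds the probability by $(\rho')^r$.

Otherwise $r$ branches take fewer than $T_j$ steps. Since their sites are $j$-separating, each has $u>t+T_j$. Generate the first $T_j$ states of each such branch when $O$ passes its site, keeping only the longest initial part that consists of $N^{69}$ tracks. If the landing window is $l$, restart $O$ at time $\max\{t+1,(l-1)T_j\}$. It hits the branch at least $T_j$ steps later. These $r$ events concern disjoint time intervals, so Lemma~\ref{return} again gives $(\rho')^r$.

There are $2^N$ choices of $x_0$, and polynomially many choices of $n$ and of each site and landing window. The total probability is at most $e^{-2N^3}$.
\end{proof}

\section{Evolution from one level to the next}
\label{step}

Fix $z=z_j$, good at level $j<J$. We first replace $g$ in Eq.~(\ref{levels}) by an array of independent standard Gaussians, and call the resulting table $z'$. Put $Z=z'+\sigma_{j+1}\xi'$, with $\xi'$ another such array. Then $Z$ has law $\PP_{z,j}$, while given $z'$ it has law $\PP_{z',j+1}$. We restore the correlations in Sec.~\ref{restore}.

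\subsection{Regularity}

Condition on the signs in $Z$ and on the set of $j$-sites, assumed to be near. The absolute values at these sites are independent, with densities within a factor $1+O(N^{-5})$ of uniform. Each $j$-site is thus a $(j+1)$-site with probability $(1+O(N^{-5}))/R$.

Consider, in the first window of any orbit, the set of $j$-sites and its subset of $j$-separating ones. If such a set has size $k\le2K$, Chernoff's bound shows that it contains
\begin{equation}
(k\pm N^{-3}K)/R
\label{thin}
\end{equation}
$(j+1)$-sites, except with probability $e^{-cN^6}$.

Call the pair $(z',Z)$ \emph{typical} if $Z$ is orderly, Lemma~\ref{spread} and Eq.~(\ref{thin}) hold for all orbits, and $|\xi'|\le\Lambda$ everywhere. The pair is atypical with probability at most $2^{N+1}e^{-L_j}$.

In a typical pair, $Z$ is $(j+1)$-regular at every state. The first condition follows by summing Eq.~(\ref{thin}) over $R$ windows. The second holds because $10\Lambda\sigma_{j+1}\le\eta_j$. For the third, apply Lemma~\ref{spread} with $n=2T_{j+1}$. A branch that first meets $O$ at or before its own site follows $O$ back to that site and stops. Hence, by (ii), every $j$-separating site in all but $N^7$ of the first $R$ windows is also $(j+1)$-separating. Equation~(\ref{thin}) then gives the required count.

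\subsection{Independent walkers in one table}

Put $S=N^2$, $\theta=S/K$, and $\ell=T_{j+1}/(8S)=N^{12}T_j$. Divide the time up to $T_{j+1}/2$ into $S$ periods of length $4\ell$. A \emph{walker} follows $F_Z$, but may make one flip in each period. During the first $\ell$ steps of the period, until it has flipped, it examines the $(j+1)$-sites of its current state in order. It flips the output at $a$ with probability
\[
\theta\min\{1,\ \pi_a(-Z(a))/\pi_a(Z(a))\},
\]
where $\pi_a$ is the density of $Z(a)$ given $z'$. In a typical pair this probability lies in $[\theta/2,\theta]$.

The flip is a Metropolis step, so it preserves the law of a new entry. Given $z'$, the walker therefore has the law of an orbit under $\PP_{z',j+1}$. Averaged also over $z'$, it moves as the thermal chain of $z$ as long as it reads new entries.

We run walkers up to time $3T_{j+1}$ at most. Cut a walker's path at its flips and at multiples of $\ell$. This gives at most $26S$ pieces of orbits of $F_Z$, whose last states we call \emph{ends}. An orbit that meets the path reaches one of its ends within $\ell$ steps, unless it stops first.

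Let $B$ be the union of the paths of at most $N$ walkers. A new walker \emph{leaves} $B$ if the first $T_j$ states after one of its flips lie outside $B$.

\begin{lemma}\label{leave}
Given a typical pair, a new walker has probability at most $e^{-2N}$ of surviving past time $T_{j+1}/2$ without leaving $B$.
\end{lemma}

\begin{proof}
Let $x$ be the walker's state at the start of a period. By Eq.~(\ref{thin}), the first $\ell$ states of the orbit of $x$ carry at most $3K/(8S)$ $(j+1)$-sites. If that orbit stops within $4\ell$ steps, then with probability at least $1/2$ the walker makes no flip and stops too.

Otherwise, at least $\kappa K/(16S)$ of these sites are $j$-separating. Apply Lemma~\ref{spread} with $n=2\ell$. Discard the sites in (ii), and those in (i) for each end $y$ of $B$. The discarded sites occupy at most $N^7+78SN^4$ windows, so there are $O(K/N^7)$ of them. Each remaining site is chosen for the flip with probability at least $\theta/4$, unless the walker stops first.

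After such a flip the walker follows the branch for at least $3\ell$ steps or until it stops. Suppose that one of the first $T_j$ states lies in $B$. The branch would then reach an end within $2\ell$ steps. Since the site was not discarded, the branch must stop by then or meet a state $x_u$ that the walker has already visited. In either case the walker stops.

Thus in each period, whatever happened earlier, the walker stops or leaves $B$ with probability at least $\kappa/100$. There are $N^2$ periods.
\end{proof}

Fix $x$ and $y$. Let $p$ be the probability, given the pair, that a walker from $x$ visits $y$ or closes at a time in $(T_{j+1}/2,3T_{j+1}]$. Run $N$ independent walkers. Let $E$ be the event that each of them does so after leaving the paths of its predecessors. On a typical pair with $p\ge2e^{-2N}$, Lemma~\ref{leave} shows that $E$ has probability at least $(p/2)^N$.

Now average over the pair. Condition on all entries read until a walker makes its flip in a given period. On typical pairs, its own past, the earlier paths, and $y$ form a union of at most $Q$ tracks, and this can be checked from the entries read. If the walker leaves at this flip, it moves as the thermal chain for at least $T_j$ steps. On $E$ it then hits that union or closes. By Lemma~\ref{return} and a sum over the periods,
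\begin{equation}
\EE\big[1_{\rm typical}\,1_{p\ge2e^{-2N}}\,(p/2)^N\big]\le(S\rho')^N .
\end{equation}
A typical pair with $p>N^3\rho'$ therefore has probability at most $(2/N)^N$. Call a typical pair \emph{sound} if
\begin{equation}
p\le\rho_{j+1}/10\quad\text{for all $x$ and $y$}.
\label{sound}
\end{equation}
Since $N^3\rho'\le\rho_{j+1}/10$, the pair is sound except with probability $e^{-9N}$.

\subsection{Conservation of the escape rate}

Put $\mu=\lambda T_j$, and fix $x$ and an integer $l$ with $R\le l<2R$. For a walker from $x$, let
\[
Y=1\{\text{exit in }(lT_j,(l+1)T_j]\}-\mu\,1\{\zeta>lT_j\},
\]
and let $\bar Y$ be its mean given the pair. We claim that a sound pair violates
\begin{equation}
|\bar Y|\le(\delta_j+N^{-2})\mu
\label{hazard}
\end{equation}
only on an event of probability $e^{-cN^3}$.

Run $n=\lceil N^7/\mu\rceil$ independent walkers in turn. If walker $k$ is still running at time $t_0=(l-1)T_j$, start a thermal chain from its position. Let this chain agree with the walker until it meets an earlier walker's path or the walker's own path before $t_0$, and let it use new randomness afterwards. Define $\tilde Y_k$ from this chain as $Y$ was defined from the walker. Put $\tilde Y_k=0$ if the walker has already stopped.

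Given everything read before, (G3) yields $|\EE\tilde Y_k|\le\delta_j\mu$ and $\EE\tilde Y_k^2\le3\mu$. Freedman's inequality~\cite{Freedman75} states that a martingale with increments bounded by 2 and total conditional variance at most $v$ deviates by $u$ with probability at most $2\exp[-u^2/(2v+4u/3)]$. Hence
\begin{equation}
\PP\Big(\Big|\frac1n\sum_k\tilde Y_k\Big|>\big(\delta_j+\tfrac14N^{-2}\big)\mu\Big)\le2e^{-cN^3}.
\label{freedman}
\end{equation}

Now condition on a sound pair that violates Eq.~(\ref{hazard}). The $Y_k$ are independent, with variance at most $|\bar Y|+2\mu$. By Chebyshev's inequality, their average exceeds $(\delta_j+\frac12N^{-2})\mu$ in absolute value with probability at least $3/4$.

If $Y_k\ne\tilde Y_k$, then walker $k$ closes or meets an earlier path at or after time $t_0$. It makes no more flips, so it closes or reaches one of at most $26Sn$ ends. By Eqs.~(\ref{sound}) and (\ref{small}), this has probability at most $26Sn\rho_{j+1}=o(N^{-2}\mu)$. By Markov's inequality, the averages of the $Y_k$ and the $\tilde Y_k$ differ by at most $\frac14N^{-2}\mu$ with probability at least $3/4$. Thus the event in Eq.~(\ref{freedman}) has conditional probability at least $1/2$, which proves the claim.

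Suppose that Eq.~(\ref{hazard}) holds for all $x$ and $l$, and sum over $l$. The exit probability in $(T_{j+1},2T_{j+1}]$ is at most $2\lambda T_{j+1}$. The survival probability therefore changes by at most $3\lambda T_{j+1}$ over this interval. This gives the inequality in (G3) at level $j+1$ for the walker, with $\delta_j+N^{-2}+3\lambda T_{j+1}$ in place of $\delta_{j+1}$.

Finally, we average over $\xi'$. By Markov's inequality, with probability at least $1-2e^{-N}$, the table $z'$ has two properties. First, the conditional probability of an atypical pair is at most $e^{-L_{j+1}-N}$. Second, the conditional probability that the pair is unsound or violates some instance of Eq.~(\ref{hazard}) is at most $e^{-7N}$. Such a $z'$ is good at level $j+1$ with the stronger bounds
\begin{equation}
e^{-L_{j+1}-N},\qquad \rho_{j+1}/5,\qquad \delta_{j+1}-N^{-2}
\label{spare}
\end{equation}
in (G1), (G2), and (G3), respectively.

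\subsection{Restoring the correlations}
\label{restore}

Every event in the definition of goodness at level $j+1$ is decided by following one orbit and the branches of its $(j+1)$-sites in the first $T_{j+1}$ states. In a tame table, an entry that is not near matters only through its sign. We therefore define a \emph{truncated procedure}. It substitutes $z(a)$ for each entry that is not near, reads the near entries as needed, and aborts if more than $Q$ are needed. On a tame table it gives the right answer unless it aborts. On a typical pair it reads at most $(2K+1)N^{69}\le Q$ entries and does not abort.

\begin{lemma}\label{compare}
Let $u_\alpha$ and $v_\alpha$, with at most $e^{2N}$ indices $\alpha$, be functions of $g$ of the form $c_0+c_1p(g)$. Here $p(g)$ is the probability over $\xi'$ of some outcome of a truncated procedure, $c_0>0$, and $0\le c_1\le e^{2N^3}c_0$. Suppose that for independent $g$, all inequalities $u_\alpha\le v_\alpha$ hold with probability at least $1-\delta$. Then for the correlated $g$ of Eq.~(\ref{levels}), all inequalities $u_\alpha\le e^{2N^{-3}}v_\alpha$ hold with probability at least $1-\delta-N^{-3}$.
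\end{lemma}

\begin{proof}
Let $E$ be the outcome. Differentiating the Gaussian density, we have for $a\ne a'$
\begin{align*}
|\partial_ap|&\le R\,|\EE[1_E\,\xi'(a)]|,\\
|\partial_a\partial_{a'}p|&\le R^2\,|\EE[1_E\,\xi'(a)\xi'(a')]|.
\end{align*}
The event on which a displayed entry is not read contributes zero, and at most $Q$ entries are read. With $X=RQ\Lambda$, it follows that
\begin{align*}
\sum_a|\partial_ap|&\le X\,(p+e^{-N^4/4}),\\
\sum_{a\ne a'}|\partial_a\partial_{a'}p|&\le X^2(p+e^{-N^4/4}).
\end{align*}
The corresponding sums for $\log u_\alpha$ and $\log v_\alpha$ are thus at most $X$ and $2X^2$.

Set $\Psi=N^{-5}\log\sum_\alpha(u_\alpha/v_\alpha)^{N^5}$. This exceeds $\max_\alpha\log(u_\alpha/v_\alpha)$ by between $0$ and $2N^{-4}$. Take a smooth decreasing function $\chi$ that equals 1 below $N^{-3}$ and 0 above $2N^{-3}$, with $\chi'=O(N^3)$ and $\chi''=O(N^6)$. The chain rule gives
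\[
\sum_{a\ne a'}|\partial_a\partial_{a'}\chi(\Psi)|=O(N^8X^2)=O(N^{240}).
\]
The two Gaussian arrays have equal variances, and their covariances differ by at most $\varepsilon$. By Slepian's interpolation formula~\cite{Chatterjee05,CCK15}, the two expectations of $\chi(\Psi)$ differ by at most $\varepsilon/2$ times the supremum of this sum. That is less than $N^{-3}$.
\end{proof}

We apply the lemma to the bounds (\ref{spare}). For (G1), (G2), and the abort probabilities, take $u_\alpha=p+e^{-2N^3}$ and $v_\alpha$ constant. For (G3), let $p_e$ and $p_s$ be the truncated exit and survival probabilities. Put $\mu'=\lambda T_{j+1}$ and $\delta'=\delta_{j+1}-N^{-2}/2$, and use the inequalities
\begin{align*}
p_e+\mu'&\le\mu'(1+\delta'+p_s),\\
\mu'(1+p_s)&\le p_e+\mu'(1+\delta').
\end{align*}
The factor $e^{2N^{-3}}$ changes $\delta'$ by only $O(N^{-3})$.

The correlations do not affect the law of a single entry. Hence, except with probability $e^{-N}$ over the correlated $g$, the conditional probability that $Z$ is not tame is at most $e^{-N^4/4}$. Removing the truncation adds only this amount and the abort probability. The margins in Eq.~(\ref{spare}) absorb all these errors, which proves Proposition~\ref{induction}.

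\section{The lifetime of the macroscopic state}

We now prove Theorem~\ref{general}. By Proposition~\ref{induction}, the tables $z_0,\ldots,z_J$ are all good with probability $1-O(N^{-2})$.

Given a good $z_j$, consider the two orbits up to time $R^2T_j$. Their laws under the true table $V$ and under $\PP_{z_j,j}$ are within $N^{-3}$ in total variation. To see this, use a truncated procedure. Under $\PP_{z_j,j}$ it aborts with probability at most $2^{N+1}e^{-L_j}$. Given at most $Q$ values $\tilde g_{\rm old}$ already read, the next value of $\tilde g$ is Gaussian. Its mean is $k\cdot\tilde g_{\rm old}$ for a vector with $|k|\le2\varepsilon\sqrt Q$, and its variance is $1-O(\varepsilon^2Q)$. The chain rule for relative entropy and Pinsker's inequality bound the distance between the two transcripts by $O(\varepsilon Q^{3/2})$. Both tables are tame except with probability $e^{-N^4/3}$.

Let $\zeta_2$ be the first time by which one of the two orbits has stopped or their paths have intersected. By (H3), Eq.~(\ref{annealed}), and the comparison just made, $\PP(\zeta_2\le T_0)\to0$.

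Under $\PP_{z_j,j}$, the two orbits can be coupled to independent thermal chains until their paths intersect. By (G3) and the Markov property, each exits in $(T_j,T_{j+1}]$ with probability at most $2\lambda T_{j+1}$. By Lemma~\ref{return}, a closing or a first intersection in that interval has probability $O(\rho')$. For the true network it follows that
\[
\PP(\zeta_2\le T_J)\le o(1)+\sum_{j<J}\big(4\lambda T_{j+1}+O(N^{-3})\big)=o(1).
\]
The same then holds under $\PP_{z_J,J}$, on average over $z_J$.

At level $J$, put $\mu=\lambda T_J$, so that $1/(NR)<\mu\le1/N$. For either thermal chain let $q_l$ be the probability that $\zeta>lT_J$. Apply (G3) to the chain restarted at time $(l-1)T_J$. The restarted and the original chain stop at the same time unless the original one closes, and Lemma~\ref{return} bounds that event. We obtain
\begin{equation}
q_{l+1}=(1-\mu)q_l+O(\delta_J\mu+\rho')\qquad(1\le l<R^2).
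\end{equation}
By Eq.~(\ref{small}), the error term is $O(\mu/N)$, so $q_l=(1-\mu)^{l-1}q_1+O(1/N)$. Moreover, $q_1\to1$ in probability and $\mu R^2\to\infty$. Thus $\lambda\zeta$ converges in law to a standard exponential variable.

The two chains are independent. With probability tending to one, they do not close and their paths do not intersect, by Lemma~\ref{return} and the bound on $\zeta_2$. They then coincide with the two orbits, and $\zeta=\tau$ for each. The total variation bound at level $J$ transfers this conclusion to the true network. Theorems~\ref{general} and \ref{main} follow.

\section{The period of the single-layer network}

For the single-layer network we can prove only a conditional statement. It shows that an exponential period is incompatible with macroscopic stability at all times.

\begin{proposition}\label{single}
Let $\phi(s)=s/\sqrt N$ and $\bar w=h=0$, and choose the initial state uniformly. Let $O$ be the set of states visited. Fix $\alpha\in(0,\frac12)$ and $d>0$, and put $\gamma=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Then
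\[
\PP\Big(|O|\ge e^{\gamma N},\ \max_t m(s(t))<2\alpha-d\Big)\to0 .
\]
\end{proposition}

\begin{proof}
Let $u\in\Omega$ be uniform and independent of everything else. The gauge transformation $w_{ij}\to u_iu_jw_{ij}$, $s_i(0)\to u_is_i(0)$ preserves the joint law and multiplies the orbit by $u$. We may therefore replace $\max_tm(s(t))$ by $\max_{s\in O}u\cdot s/N$.

A Hamming ball of radius $\lfloor\alpha N\rfloor$ has at most $e^{\gamma N}$ states. By Harper's theorem~\cite{Harper66}, if $|O|\ge e^{\gamma N}$, then the $r$-neighborhood of $O$ is at least as large as a ball of radius $\lfloor\alpha N\rfloor+r$. For $r=\lfloor(\frac12-\alpha+\frac d2)N\rfloor$, this neighborhood contains $u$ with probability tending to one. In that case $u\cdot s/N\ge2\alpha-d$ for some $s\in O$.
\end{proof}

The measured exponent $\gamma\approx0.216$ of Ref.~\cite{YAS} corresponds to $2\alpha\approx0.11$. If that exponent persists as $N\to\infty$, the activity must reach about this value, although the macroscopic equation predicts zero.

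\section{Discussion}

For networks that satisfy Eq.~(\ref{code}), we have shown that microscopic instability supplies the rare fluctuations of a heat bath. A macroscopically stable state whose annealed escape rate meets our hypotheses has a finite lifetime. The lifetime follows the annealed exponential law, including its prefactor, although the dynamics contain no noise and only polynomially many connections. Theorem~\ref{general} is not restricted to uniform feedback. It applies to any bounded input whose annealed chain satisfies (H1)--(H3).

Some upper limit on the lifetime is unavoidable, because a deterministic orbit closes eventually and can then produce no new fluctuation. The constant $1/13$ and the powers of $N$ are artifacts of the proof. We expect the bistable region to be divided by a further boundary, at which the annealed lifetime matches the time needed to close a cycle. Beyond it, a typical orbit should close before it escapes. Locating this boundary remains open. So does removing the hidden stage, for which one would have to handle inputs whose correlations are small only for most pairs of states.

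\end{document}
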